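# Reduction principle for singular functionals of vector random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study integrals of non-negative functions of a vector Gaussian random field that concentrate, or blow up, where $k$ of its components are close to zero. The components are independent and isotropic. They may differ in smoothness and may have short-range, long-range or cyclic dependence. We impose regularity conditions on the covariances and a non-resonance condition on the smoothness exponents, under which the range of the $k$ components has dimension $D<k$. Concentrating functionals are shown to reduce to finitely many Hermite terms plus an asymptotically independent infinitely divisible term. A homogeneous singularity of order $p>(k+D)/2$ produces a stable term of index $(k-D)/(p-D)$, whereas the marginal tail index is $k/p$. For Fisher–Snedecor fields in this class we find exactly how fast the level can grow before the classical reduction of the first Minkowski functional fails, and we obtain the limits that replace it.

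## 1 Introduction

Student and Fisher–Snedecor random fields arise whenever a test statistic is computed at each point of a spatial domain. Their excursion sets are a basic tool in brain imaging and other applications (Worsley 1994; Adler and Taylor 2007). These fields are functions of a vector Gaussian field $\eta$, so many of their statistics have the form $\int G(\eta(x))\,dx$ over a growing window.

For a fixed square integrable $G$ the asymptotic theory is well developed. Weak dependence leads to normal limits (Breuer and Major 1983; Arcones 1994). Under long-range dependence the reduction principle replaces $G$ by its leading Hermite terms (Dobrushin and Major 1979; Taqqu 1979). Leonenko and Olenko (2014) applied this principle to Student and Fisher–Snedecor fields. Olenko and Omari (2018, 2020) extended it to components with different memory and raised the case of cyclic components. For scalar fields with oscillating covariances see Maini and Nourdin (2024).

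Two natural statistics of a Fisher–Snedecor field lie outside this theory. The first is the volume of the excursion set above a level that grows with the window, as it must in multiple testing. Moving levels were treated, under upper restrictions on their growth, by Leonenko and Olenko (2014), and for Gaussian fields by Pham (2013) and Leonenko and Ruiz-Medina (2024). Cheng (2027) describes a single high excursion of a smooth Fisher–Snedecor field. The second statistic is a sample moment for which $G$ has infinite variance. For scalar Gaussian sequences, Sly and Heyde (2008) proved that Hermite and stable limits compete; see also Davis (1983). In that setting large values do not cluster, and the stable index is the marginal tail index.

We show that the answer for a continuous parameter is different. Both statistics are governed by the rare places where the $k$ components in the denominator almost vanish together. The size of such a place depends on the smoothness of these components through one number $D$, the dimension of their range. The main results hold for non-negative functions under Assumptions 1–3 below, which imply $D<k$.

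- For functions that concentrate near these places, the remainder after finitely many Hermite terms has an infinitely divisible limit, provided the expected number of such places does not tend to zero. It is asymptotically independent of the Hermite terms (Theorem 1).
- A homogeneous singularity of order $p$ has a square integrable integral if $p<(k+D)/2$, although $G$ is square integrable only for $p<k/2$. If $p>(k+D)/2$, it produces a stable law of index $(k-D)/(p-D)$ (Theorem 2).
- For Fisher–Snedecor fields we obtain a necessary and sufficient condition on the moving level for the classical reduction principle, and the limits when it fails (Theorem 3). For long-range dependent Cauchy models we find the limits of the sample moments of all positive orders (Theorem 4).

No strong mixing is assumed. The Cauchy and Bessel models, whose realizations are analytic, are both allowed.

Several ideas come from earlier work. Describing a cluster by a tangent field follows Berman (1992), and the rough components are handled by the $L_2$ method for occupation densities (Geman and Horowitz 1980). Hypercontractivity is used as in Sly and Heyde (2008). The moment estimates are related to those of Taqqu (1977) and Bardet and Surgailis (2013). Asymptotic independence is deduced from noise sensitivity in the sense of Benjamini, Kalai and Schramm (1999).

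Section 2 fixes the notation. Section 3 contains the assumptions and auxiliary results. The main theorems are proved in Section 4 and applied to Fisher–Snedecor fields in Section 5. Section 6 lists the cases that remain open.

## 2 Preliminaries

The symbol $|\cdot|$ denotes the Euclidean norm or the Lebesgue measure, $\|\cdot\|_b$ the norm in $L_b(\Omega)$, and $\chi$ an indicator. The positive constants $c,C$ may change from line to line. Let $Q=[0,1]^d$, let $\Delta\subset\mathbb R^d$ be a bounded convex set with the origin in its interior, and put $\Delta(r)=r\Delta$. Limits as $r\to\infty$ may be taken along sequences.

Let $\eta_1,\dots,\eta_m$ be independent homogeneous isotropic Gaussian fields on $\mathbb R^d$ with zero means, unit variances and covariances $B_j$. We write
$$m=n+k,\qquad \eta=(\xi,\zeta),\qquad \xi=(\eta_1,\dots,\eta_n),\qquad \zeta=(\eta_j)_{j\in I},\qquad I=\{n+1,\dots,m\},$$
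and $\rho(x)=\max_j|B_j(x)|$. Functions on $\mathbb R^m$ are written $G(w,u)$ with $w\in\mathbb R^n$, $u\in\mathbb R^k$, and $\|G\|_2=\|G(\eta(0))\|_2$.

For a multi-index $v$ of order $|v|=\sum v_j$, let $e_v$ be the product of the Hermite polynomials $H_{v_j}$, and let $C_v=\mathbf E\,G(\eta(0))e_v(\eta(0))$. Then
$$\mathbf E\,e_v(\eta(0))e_{v'}(\eta(x))=\chi(v=v')\,v!\prod_jB_j^{v_j}(x).\tag{1}$$
Let $\Pi_l$ be the projection on the $l$th Wiener chaos. Fix an integer $q\ge3$ with $\rho\in L_q(\mathbb R^d)$, which exists under Assumption 1 below, and put $\mathcal R=\mathrm{Id}-\sum_{l<q}\Pi_l$. Thus
$$\mathcal R\int_AG(\eta(x))\,dx=\int_AG(\eta(x))\,dx-\sum_{|v|<q}\frac{C_v}{v!}\int_Ae_v(\eta(x))\,dx .$$
This formula makes sense whenever $G(\eta(0))\in L_b$ for some $b>1$.

If $\|G\|_2<\infty$, then $r^{-d/2}\mathcal R\int_{\Delta(r)}G(\eta(x))dx$ converges to a centred, possibly degenerate, normal law. This is the Breuer–Major theorem for vector fields (see Leonenko and Olenko 2014; Nualart and Tilva 2020).

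**Definition 1.** Random variables $Z_r$ are *asymptotically independent of polynomials* if
$$\mathbf Ee^{i(tZ_r+P_r)}-\mathbf Ee^{itZ_r}\,\mathbf Ee^{iP_r}\to0,\qquad t\in\mathbb R,$$
for all real $P_r$ that have bounded variances and lie in a fixed finite sum of Wiener chaoses of $\eta$.

Let $T_t=\sum_lt^l\Pi_l$. Nelson's theorem states that $\|T_tF\|_b\le\|F\|_a$ if $1<a\le b$ and $t^2\le(a-1)/(b-1)$ (Janson 1997, Chapter 5). In particular, all $L_b$ norms are equivalent on a finite sum of chaoses. Put $[F]_\theta=\|T_{\sqrt\theta}F\|_2$ for $0<\theta\le1$.

For small $\mu>0$, call $F$ *rare* if $\|F\|_1\le C\mu$ and $\|F\|_2^2\le C\mu$. For such $F$, Nelson's theorem and Hölder's inequality give
$$[F]_\theta^2\le\|F\|_{1+\theta}^2\le C\mu^{2/(1+\theta)}.\tag{2}$$
At $\theta_0=1/\log(1/\mu)$ the right-hand side is at most $C\mu^2$. Hence
$$\|F-\mathcal RF\|_b\le C_b\,\mu\log^q(1/\mu),\qquad [F-\mathbf EF]^2_\theta\le C\theta\mu^2\log(1/\mu)\quad(\theta\le\theta_0).\tag{3}$$

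## 3 Assumptions and auxiliary results

**Assumption 1.** Each $B_j$ is a sum $B_j'+B_j''$ of two continuous isotropic covariance functions. Each summand is either zero or satisfies the corresponding condition below.

(a) $B'_j$ has a spectral density that is bounded away from zero near the origin. It is smooth for $|x|\ge1$, and there $|\partial^\beta B_j'(x)|\le C_\beta|x|^{-\alpha_0-|\beta|}$ for some $\alpha_0>0$ and all multi-indices $\beta$.

(b) $d\ge2$, and the spectral measure of $B_j''$ has compact support in $\mathbb R^d\setminus\{0\}$.

The cyclic part $B_j''$ is otherwise arbitrary. It is $O(|x|^{-1/2})$, so we may take $\alpha_0\le1/2$ and write $\rho(x)\le C|x|^{-\alpha_0}$.

**Assumption 2.** $1-B_j(x)\sim c_j|x|^{2h_j}$ as $x\to0$, where $c_j>0$ and $0<h_j\le1$.

We work with continuous versions of the fields. Since $B_j$ vanishes at infinity, $|B_j(x)|<1$ for $x\neq0$. Therefore
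$$1-B_j^2(x)\ge c\min(|x|,1)^{2h_j}.\tag{4}$$
Define
$$D=\min_{t\ge0}\psi(t),\qquad \psi(t)=dt+\sum_{j\in I}(1-h_jt)_+ .$$
This is the Hausdorff dimension of $\zeta(Q)$ (Cuzick 1978; Xiao 1995), although we shall not use this fact.

**Assumption 3.** There is $h$ such that
$$h_-:=\sum_{j\in I:\,h_j<h}h_j\;<\;d\;<\;\sum_{j\in I:\,h_j\le h}h_j=:h_+ .$$

Under Assumption 3 the convex function $\psi$ has the unique minimizer $1/h$, and $D<k$. If $\sum_{j\in I}h_j>d$, the assumption can fail only when a partial sum of the ordered exponents equals $d$. If all $h_j$, $j\in I$, equal $h$, it says that $kh>d$, and then $D=d/h$.

**Remark 1.** Assumptions 1 and 2 hold for the generalized Cauchy covariances $(1+|x|^{2h_j})^{-\alpha_j/(2h_j)}$ with $\alpha_j>0$, and for $\exp(-|x|^{2h_j})$. For $d\ge2$ they also hold for the Bessel covariances $cJ_b(|x|)/|x|^b$ with $b\ge(d-2)/2$. To see this, split the spectral measure by a smooth radial cut-off.

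For $0<\varepsilon\le\infty$ put
$$\pi_\varepsilon(x)=\prod_{j\in I}\min\big\{1,\varepsilon\min(|x|,1)^{-h_j}\big\},\qquad \mathcal V(\varepsilon)=\int_{|x|\le1}\pi_\varepsilon(x)\,dx .$$

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $G(w,u)=0$ for $|u|>\varepsilon$. Then, for every bounded Borel set $A$,*
$$\mathbf E|G(\eta(0))G(\eta(x))|\le C\|G\|_2^2\,\pi_\varepsilon(x),\qquad \Big\|\mathcal R\int_AG(\eta(x))\,dx\Big\|_2^2\le C|A|\,\|G\|_2^2\,\mathcal V(\varepsilon).$$
*Moreover, $\mathcal V(\varepsilon)\le C\varepsilon^D\log(2/\varepsilon)$ for $\varepsilon\le1$. If $\psi$ has a unique minimizer, then $\mathcal V(\varepsilon)\le C\varepsilon^D$ for all $\varepsilon$.*

*Proof.* By the Cauchy–Schwarz inequality, the first expectation is at most $\mathbf E\,G^2(\eta(0))\chi(|\zeta(x)|\le\varepsilon)$. Conditioning on $\eta(0)$ and using (4) gives the first bound. The same argument for two standard vectors with correlation $1/2$ gives
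$$S:=\sum_v2^{-|v|}C_v^2/v!\le C\|G\|_2^2\min(\varepsilon,1)^k\le C\|G\|_2^2\,\mathcal V(\varepsilon).$$
By (1), the covariance function of $\mathcal RG(\eta(x))$ is at most $(2\rho(x))^qS$ in modulus where $\rho(x)\le1/2$. On the remaining bounded set it is at most $C\|G\|_2^2\pi_\varepsilon(x)+2^qS$. Integration proves the second bound.

For $\varepsilon<1$ the substitution $|x|=\varepsilon^t$ gives $\mathcal V(\varepsilon)=c\log(1/\varepsilon)\int_0^\infty\varepsilon^{\psi(t)}dt$. The last claims follow because $\psi$ is convex, piecewise linear and tends to infinity. ∎

In the rest of this section Assumptions 1–3 hold. We use the notation
$$\mu=\varepsilon^{k-D},\qquad\delta=\varepsilon^{1/h},\qquad\varepsilon_j=\max(\varepsilon,\delta^{h_j}),$$
so that $\prod_{j\in I}\varepsilon_j=\mu\delta^d$ for $\varepsilon\le 1$. The basic functional and its norm are
$$Y_\varepsilon(A;g)=\varepsilon^{-D}\int_Ag\big(\xi(x),\zeta(x)/\varepsilon\big)dx,$$
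$$\mathcal N(g)=\sum_{i\ge0}2^{iD/2}\Big(\int_{2^i\le1+|u|<2^{i+1}}\mathbf Eg^2(\xi(0),u)\,du\Big)^{1/2}.$$
Let $\mathcal G$ be the class of $g\ge0$ with $0<\mathcal N(g)<\infty$. Lipschitz functions with compact support are $\mathcal N$-dense in $\mathcal G$.

Applying Lemma 1 to each shell in $u$ gives
$$\|Y_\varepsilon(Q;g)\|_2\le C\mu^{1/2}\mathcal N(g),\qquad\|\mathcal RY_\varepsilon(A;g)\|_2\le C(|A|\mu)^{1/2}\mathcal N(g).\tag{5}$$
If $g\ge0$ is bounded and has compact support, the first bound of Lemma 1 also gives
$$\mathbf E\,Y_\varepsilon(A;g)Y_\varepsilon(A';g)\le C\mu\int_A\int_{A'}\Big(\delta^{-d}\kappa\Big(\frac{x-x'}{\delta}\Big)+\mu\Big)dx\,dx',\tag{6}$$
where $\kappa(s)=\min(|s|^{-h_-},|s|^{-h_+})$. This kernel is integrable by Assumption 3.

The next lemma uses a standard covering argument; compare Biermé, Lacaux and Xiao (2009).

**Lemma 2.** *For all $\varepsilon>0$, $\mathbf P(\min_Q|\zeta|\le\varepsilon)\le C\varepsilon^{k-D}$.*

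*Proof.* We may take $\varepsilon$ small. The variable $U_j=\sup_{[0,\delta]^d}|\eta_j(x)-B_j(x)\eta_j(0)|$ is independent of $\eta_j(0)$, and $\mathbf EU_j\le C\delta^{h_j}$ by Dudley's entropy bound. If $|\eta_j|\le\varepsilon$ somewhere in $[0,\delta]^d$, then $|\eta_j(0)|\le2(\varepsilon+U_j)$. This has probability at most $C\varepsilon_j$. Multiply over $j\in I$ and cover $Q$ by $C\delta^{-d}$ such cubes. ∎

**Lemma 3.** *For each $g\in\mathcal G$ there is a measure $\nu_g$ on $(0,\infty)$ with $0<\sigma_g^2:=\int y^2\nu_g(dy)<\infty$ such that, as $\varepsilon\to0$,*
$$\mu^{-1}y^2\,\mathbf P\big(Y_\varepsilon(Q;g)\in dy\big)\to y^2\nu_g(dy)\quad\text{weakly on }[0,\infty).$$

*Proof.* Let $\mathcal F$ consist of all $\phi\in C^2[0,\infty)$ with $\phi(0)=\phi'(0)=0$ and $|\phi''|\le1$. These functions satisfy
$$|\phi(y)-\phi(y')|\le|y-y'|(y+y'),\qquad\Big|\phi\Big(\sum y_i\Big)-\sum\phi(y_i)\Big|\le\sum_{i<j}y_iy_j .\tag{7}$$
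Consider pairs $(U_\varepsilon,m_\varepsilon)$ of non-negative random variables and positive weights. Call a pair *regular* if $m_\varepsilon^{-1}y^2\mathbf P(U_\varepsilon\in dy)$ converges weakly to a finite measure without an atom at zero. Define the distance between two pairs as
$$\limsup_{\varepsilon\to0}\sup_{\phi\in\mathcal F}\big|\mathbf E\phi(U_\varepsilon)/m_\varepsilon-\mathbf E\phi(U_\varepsilon')/m'_\varepsilon\big|.$$
A limit of regular pairs is regular. Indeed, the integrals of the bounded continuous functions $\phi(y)/y^2$ converge, and these functions determine a finite measure. Tightness follows by taking for $\phi''$ a continuous cut-off of a neighbourhood of infinity. A cut-off of a neighbourhood of zero excludes an atom.

We show that $(Y_\varepsilon(Q;g),\mu)$ is regular. By (5) and (7) we may assume that $g$ is continuous with compact support.

*Step 1: localization.* Cut $Q$ into cubic cells of side $T\delta$, with $T$ fixed. By (6) the incomplete cells contribute $o(\mu)$ to the second moment. The points $x\in Q$ for which $x$ and $x+\delta s$ lie in different cells have measure at most $C\min(1,|s|/T)$. By (6) and (7), our pair is within distance
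$$C\int\kappa(s)\min(1,|s|/T)\,ds$$
of $(U,T^d\prod_I\varepsilon_j)$, where $U=Y_\varepsilon([0,T\delta]^d;g)$. This distance tends to zero as $T\to\infty$. So it suffices to treat $U$ for fixed $T$.

*Step 2: the rough components.* Put $X_j(s)=\eta_j(\delta s)/\varepsilon_j$ and $t_j=\varepsilon_j/\varepsilon$ for $j\in I$. Then
$$U=\prod_It_j\int_{[0,T]^d}g\big(\xi(\delta s),(t_jX_j(s))_{j\in I}\big)ds .$$
Here $t_j\to\infty$ for $j\in I_-=\{j\in I:h_j<h\}$, and $t_j=1$ otherwise. Let $U_a$ be obtained by replacing each $t_j$, $j\in I_-$, by a constant $a$. We claim that
$$\lim_{a\to\infty}\limsup_{\varepsilon\to0}\ \mathbf E(U-U_a)^2\Big/\prod_I\varepsilon_j=0.\tag{8}$$

For $s\ne s'$, write the density of $(X_j(s),X_j(s'))_{j\in I_-}$ as $p_\varepsilon\prod_{I_-}\varepsilon_j$. By (4), $p_\varepsilon\le C|s-s'|^{-h_-}$. By Assumption 2, $p_\varepsilon$ converges locally uniformly to a continuous function $p_0$. Let $\bar g(s)$ be the integral of $g$ over the coordinates in $I_-$, evaluated at $\xi(\delta s)$ and the remaining $X_j(s)$. Then
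$$\Gamma:=\mathbf E\,\bar g(s)\bar g(s')\Big/\prod_{I\setminus I_-}\varepsilon_j\le C .$$

Each of $\mathbf EU^2$, $\mathbf EUU_a$ and $\mathbf EU_a^2$, divided by $\prod_I\varepsilon_j$, is an integral over $(s,s')$. Rescale the coordinates in $I_-$. Once $t_j\ge a$ for $j\in I_-$, each of the three integrands differs from $p_0(0)\Gamma$ by at most $C\sup_{|y|\le C/a}|p_\varepsilon(y)-p_0(0)|$. Since $h_-<d$, dominated convergence gives (8).

*Step 3: the tangent field.* The variable $U_a$ is bounded uniformly in $\varepsilon$. Write $\mathbf EU_a^l$, $l\ge1$, as an integral over $s_1,\dots,s_l$, and condition on $X(s_1)=u$. Only $u$ in a fixed compact set contributes. There the density of $X(s_1)$, divided by $\prod_I\varepsilon_j$, tends to $(2\pi)^{-k/2}$.

The conditional mean of $X_j(s)$ tends to $u_j$. Its conditional covariance tends to
$$c_j\big(|s-s_1|^{2h_j}+|s'-s_1|^{2h_j}-|s-s'|^{2h_j}\big)\chi(h_j\le h),$$
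and $\xi(\delta s)\to\xi(0)$. Hence $\mathbf EU_a^l/\prod_I\varepsilon_j$ converges for every $l\ge1$. The cases $l\ge2$ give weak convergence, and $l=1$ excludes an atom at zero. By (7) and (8) regularity follows.

It remains to show $\sigma_g>0$. Take a bounded $g'\in\mathcal G$ with compact support and $g'\le g$. Then $\mathbf EY_\varepsilon(Q;g')\ge c\mu$, while $\mathbf P(Y_\varepsilon(Q;g')>0)\le C\mu$ by Lemma 2. The Cauchy–Schwarz inequality gives $\mathbf EY_\varepsilon(Q;g)^2\ge c\mu$. ∎

For two Gaussian spaces $E,E'$, let $\operatorname{corr}(E,E')$ be the supremum of the correlations between their elements. For an analytic field it equals one for the spaces generated by any two balls. The next lemma shows that a noise far below the resolution $\varepsilon$ removes this obstacle.

Let $\upsilon$ be a Gaussian field independent of $\eta$, with $m$ independent centred unit variance components of spectral density $c(1+|\omega|^2)^{-d}$. Put $\eta^\varepsilon=\eta+\varepsilon^{k+2}\upsilon$ and $c_0=\alpha_0/(2d+2)$.

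**Lemma 4.** *Fix $\beta>0$. If $\varepsilon$ is small enough and $|z|\ge\varepsilon^{-\beta}$, then the spaces spanned by $\eta^\varepsilon$ on the balls of radius $|z|^{c_0}$ about $0$ and $z$ have $\operatorname{corr}\le|z|^{-c_0}$.*

*Proof.* It suffices to treat one component, so we drop the index $j$. Put $L=|z|^{c_0}$. Then $\varepsilon^{k+2}\ge L^{-A}$ with $A=(k+2)/(\beta c_0)$. Constants in this proof may depend on $\beta$.

Let $a,b$ be finitely supported signed measures in the unit ball, and put $\|a\|_*^2=\mathbf{Var}\int\eta^\varepsilon(Lx)\,a(dx)$. We estimate the covariance of $\int\eta^\varepsilon(z+Lx)a(dx)$ and $\int\eta^\varepsilon(Ly)b(dy)$. It has three parts, coming from $\upsilon$, $B'$ and $B''$.

Write $\|a\|_{-s}^2=\int|\hat a(\omega)|^2(1+|\omega|^2)^{-s}d\omega$. The noise part of the variance gives
$$\|a\|_{-d}\le CL^{A+d}\|a\|_* .\tag{9}$$
By Sobolev duality, $|\iint\Phi\,da\,db|\le C\|a\|_{-s}\|b\|_{-s}\|\Phi\|_{C^{2s}}$ for integers $s\ge d$, where the last norm is taken over $|x|,|y|\le2$. The covariance of $\upsilon$ and its derivatives decay exponentially. So its contribution is $O(|z|^{-1})\|a\|_*\|b\|_*$.

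Suppose $B'\ne0$ and take $s\ge A+2d$. Then $\|a\|_{-s}^2\le CL^d\|a\|_*^2$. For frequencies $|\omega|\le cL$ this follows from the lower bound on the spectral density, and for the others from (9). The function $B'(z+L(x-y))$ has $C^{2s}$ norm at most $C|z|^{-\alpha_0}$. Thus $B'$ contributes at most $CL^d|z|^{-\alpha_0}\|a\|_*\|b\|_*$.

The contribution of $B''$ is a mixture, over $t$ in a compact subset of $(0,\infty)$, of the integrals
$$\int_{S^{d-1}}e^{it\langle z,\theta\rangle}\,\hat a(tL\theta)\,\overline{\hat b(tL\theta)}\,d\theta .$$
On $|x|\le2$, the Taylor polynomial of $e^{itL\langle\theta,x\rangle}$ of degree $\lceil CL\rceil$ approximates it within $e^{-L}$ in $C^d$. By (9), $\hat a(tL\theta)$ is therefore uniformly within $CL^{A+d}e^{-L}\|a\|_*$ of a spherical polynomial $P_a$ of that degree.

The Bernstein and Nikolskii inequalities give $\|P_a\|_{C^1}\le CL^d\|P_a\|_{L_2(S^{d-1})}$. Van der Corput's lemma in the polar angle gives $|\int e^{i\langle y,\theta\rangle}P(\theta)d\theta|\le C|y|^{-1/2}\|P\|_{C^1}$. The mixture of $\|P_a\|^2_{L_2(S^{d-1})}$ over $t$ is at most $C\|a\|_*^2$. By the Cauchy–Schwarz inequality, $B''$ contributes at most $CL^{2d}|z|^{-1/2}\|a\|_*\|b\|_*$.

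Altogether the correlation is at most $CL^{2d}|z|^{-\alpha_0}=C|z|^{-2c_0}$. ∎

**Lemma 5.** *Let $E_1,\dots,E_l$, $l\ge2$, be subspaces of a Gaussian Hilbert space, and let $F_i\in L_l$ be measurable with respect to $E_i$. If $0<\theta_i\le1$ and $\theta_i\ge l^2\max_{j\ne i}\operatorname{corr}(E_i,E_j)$, then $|\mathbf E\prod F_i|\le\prod[F_i]_{\theta_i}$.*

*Proof.* By martingale approximation we may assume that $E_i$ is spanned by a finite standard Gaussian vector $X_i$. Put $t_i=\theta_i/l$, and replace the $i$th diagonal block of the covariance matrix of $(X_i)$ by $t_i\,\mathrm{Id}$. By diagonal dominance the new matrix is non-negative definite.

So we can write $X_i=\sqrt{t_i}X_i'+\sqrt{1-t_i}X_i''$. Here all vectors are standard, and the $X_i''$ are independent of each other and of $(X_i')$. Integrating out the $X_i''$ gives $\mathbf E\prod F_i=\mathbf E\prod(T_{\sqrt{t_i}}F_i)(X_i')$. Hölder's inequality bounds this by $\prod\|T_{\sqrt{t_i}}F_i\|_l$, and Nelson's theorem completes the proof. ∎

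## 4 Main results

The first theorem treats functions that concentrate near $\{\zeta=0\}$. The parameter $\lambda_r$ has the order of the expected number of unit cubes in the window on which $|\zeta|$ falls below $\varepsilon$.

**Theorem 1.** *Let Assumptions 1–3 hold and $g\in\mathcal G$. Let $\varepsilon=\varepsilon_r\to0$ and $\lambda_r:=|\Delta|r^d\varepsilon^{k-D}\to\lambda\in(0,\infty]$. Then*
$$Z_r=\lambda_r^{-1/2}\,\mathcal RY_\varepsilon(\Delta(r);g)$$
*converges in distribution to a variable $Z$, and $\mathbf EZ_r^2\to\sigma_g^2$. If $\lambda=\infty$, then $Z\sim N(0,\sigma_g^2)$. If $\lambda<\infty$, then*
$$\log\mathbf Ee^{it\sqrt\lambda Z}=\lambda\int_0^\infty(e^{ity}-1-ity)\,\nu_g(dy).$$
*In both cases $Z_r$ is asymptotically independent of polynomials.*

*Proof. Step 1: reductions.* Each change below alters $Z_r$ by an arbitrarily small amount in $L_2$ as $r\to\infty$.

By (5) we may take $g$ Lipschitz with compact support. By (5) and (7) the claimed limit depends continuously on $g$. The Hermite coefficients of $\varepsilon^{-D}g(w,u/\varepsilon)$ are then $O(\mu)$. Each Hermite term of order at least $q$ has variance $O(r^d\mu^2)=o(\lambda_r)$. So we may increase $q$ until $c_0q\ge d+1$.

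By (5) we may replace $\Delta(r)$ by the union of the cubes $Q+z$, $z\in\mathbb Z^d$, that it contains. Their number is $N\sim|\Delta|r^d$.

Next replace $\eta$ by $\eta^\varepsilon$, and take all chaos projections in the space generated by $(\eta,\upsilon)$. The integrand changes by a function of $(\eta(x),\upsilon(x))$ with $L_2$ norm $O(\varepsilon\mu)$. By (1), after applying $\mathcal R$ the error in the integral has variance $O(r^d\varepsilon^2\mu^2)$.

Let $Y_z$ be the resulting integral over $Q+z$. It differs from $Y_\varepsilon(Q+z;g)$ by $O(\varepsilon\mu)$ in $L_2$. Hence $Y_z$ is rare and satisfies the conclusion of Lemma 3. For $z\ne z'$, inequality (6) and $h_+>d$ give
$$\mathbf EY_zY_{z'}\le C\mu\int\kappa(s)\min(1,\delta|s|)\,ds+C\mu^{3/2}\le C\mu\varepsilon^{c_*}\tag{10}$$
for some $c_*>0$. We take $c_*\le(k-D)/3$.

Finally, replace $Y_z$ by $V_z=\min(Y_z,y_0)$, where $y_0$ is large and fixed. To justify this, put $U_z=Y_z-V_z$. By (3) and (10), $|\mathbf E\,\mathcal RU_0\,\mathcal RU_z|\le C\mu\varepsilon^{c_*}$ for $z\neq0$. By Lemmas 4 and 5 it is at most $C\mu|z|^{-d-1}$ for $|z|\ge\varepsilon^{-c_*/(2d)}$. The sum over $z\ne0$ is therefore $o(\mu)$. Also $\mathbf EU_0^2/\mu\to\int(y-y_0)_+^2\nu_g(dy)$, which is small for large $y_0$.

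*Step 2: two correlated copies.* Let $(\eta',\upsilon')$ be an independent copy of $(\eta,\upsilon)$. Put $V_{z,1}=V_z$ and $W_{z,1}=\mathcal RV_z$. Let $V_{z,2}$ and $W_{z,2}$ be the same functionals of $\frac12(\eta,\upsilon)+\frac{\sqrt3}2(\eta',\upsilon')$. Set
$$S_i=(N\mu)^{-1/2}\sum_zW_{z,i},\qquad i=1,2 .$$
We shall prove that the joint moments of $(S_1,S_2)$ converge to those of two independent centred variables with cumulants
$$\varkappa_l=\lambda^{1-l/2}\int\min(y,y_0)^l\,\nu_g(dy),\qquad l\ge2.\tag{11}$$
For $\lambda=\infty$ the factor $\lambda^{1-l/2}$ is read as $\chi(l=2)$.

Let $F$ be a product of $l\ge2$ variables $W_{z,i}$, and let $F^\circ$ be the product of the corresponding $V_{z,i}$. The latter variables are bounded and rare, so (3) gives
$$\|F-F^\circ\|_2\le C\mu\log^q(1/\mu),\qquad\|F-F^\circ\|_1\le C\mu^{3/2}\log^q(1/\mu).$$
Thus $F$ is rare. By (2), $\mathbf EV_{z,1}V_{z',2}\le[V_0]_{1/2}^2\le C\mu^{4/3}$. Together with (10), this shows that
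$$\mathbf EF=\begin{cases}\mathbf EV_0^l+o(\mu),&\text{if all indices }(z,i)\text{ coincide},\\ O(\mu\varepsilon^{c_*}),&\text{otherwise.}\end{cases}\tag{12}$$

*Step 3: distant clusters factorize.* Expand a joint moment of order $l$ as a sum over sites $(z_1,\dots,z_l)$. Define the scales
$$L_0=\varepsilon^{-\beta},\qquad L_{j+1}=L_j^{(2dl+2)/c_0},\qquad L_*=L_{l^2+1}.$$
Choose $\beta>0$ so small that $L_*^{dl}\varepsilon^{c_*}\to0$ and $L_*=o(r)$. This is possible because $r\ge c\mu^{-1/d}$.

For each tuple take the least $j\le l^2$ such that no distance between its sites lies in $(L_j,L_{j+1}]$. The tuple splits into clusters of diameter at most $L_j$, with mutual distances above $L_{j+1}$. Let $x_a$ be the first site of cluster $a$. Let $F_a$ be the product of the factors $(N\mu)^{-1/2}W_{z,i}$ in this cluster, and put $\bar F_a=F_a-\mathbf EF_a$.

A cluster with one factor has $\mathbf EF_a=0$ and $[\bar F_a]_\theta^2\le C\theta^q/N$. Since $N\mu\ge c$, rarity and (3) show that every other cluster satisfies
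$$|\mathbf EF_a|\le C/N,\qquad[\bar F_a]^2_\theta\le C\theta N^{-2}\log(1/\mu)\quad(\theta\le\theta_0).$$
Now write
$$\mathbf E\prod_aF_a-\prod_a\mathbf EF_a=\sum_{\mathcal A:\,\#\mathcal A\ge2}\ \prod_{a\notin\mathcal A}\mathbf EF_a\cdot\mathbf E\prod_{a\in\mathcal A}\bar F_a .\tag{13}$$
The variable $F_a$ depends on $\eta^\varepsilon$ and its independent copy only in the ball of radius $L_j+\sqrt d\le L_{j+1}^{c_0}$ about $x_a$. Let $x_{\sigma(a)}$ be the nearest to $x_a$ among the other points $x_b$, $b\in\mathcal A$. Apply Lemmas 4 and 5 with $\theta_a=l^2|x_a-x_{\sigma(a)}|^{-c_0}$. We obtain
$$\Big|\mathbf E\prod_{a\in\mathcal A}\bar F_a\Big|\le C\prod_{a\in\mathcal A}N^{-1/2}\tau(x_a-x_{\sigma(a)}),$$
where
$$\tau^2(x)=\big(|x|^{-d-1}+N^{-1}|x|^{-c_0/2}\big)\,\chi(L_{j+1}<|x|\le Cr).$$
Put $\tau_2^2=\sum_x\tau^2(x)$. Then $\tau_2^2\le CL_{j+1}^{-c_0/2}$ and $\sum_x\tau(x)\le CN^{1/2}\tau_2$.

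Fix a map $\sigma:\mathcal A\to\mathcal A$ without fixed points, and sum $\prod\tau(x_a-x_{\sigma(a)})$ over the sites. Remove the leaves of the graph of $\sigma$ one at a time. Each removal costs a factor $CN^{1/2}\tau_2$. On a remaining cycle of length $b\ge2$, apply the Cauchy–Schwarz inequality at one vertex and then sum along the path. This gives at most $\tau_2^2N(CN^{1/2}\tau_2)^{b-2}$. The whole sum is therefore at most $C(N^{1/2}\tau_2)^{\#\mathcal A}$.

Each cluster outside $\mathcal A$ contributes a bounded factor after summation over $x_a$. Given the $x_a$, there are at most $CL_j^{dl}$ choices of the other sites. Hence the sum of (13) over all tuples with a given $j$ is at most
$$CL_j^{dl}L_{j+1}^{-c_0/2}=C/L_j\to0 .$$

It remains to sum $\prod_a\mathbf EF_a$. A cluster with one factor makes this product zero. By (12), tuples in which some cluster contains two different indices contribute $O(L_*^{dl}\varepsilon^{c_*})$.

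The other tuples correspond to partitions of $\{1,\dots,l\}$ into blocks of size at least two, each block using one site and one copy. A partition with $b$ blocks arises from $N^b(1+o(1))$ tuples, since $L_*=o(r)$. By (12) and Lemma 3, its contribution tends to the product of the numbers (11) over its blocks. This is the moment–cumulant formula, so the claim of Step 2 is proved.

The limit has an entire characteristic function. Therefore $(S_1,S_2)$ converges in distribution to an independent pair. As $y_0\to\infty$, the law with cumulants (11) tends to the law of $Z$, and its variance tends to $\sigma_g^2$.

*Step 4: independence.* By Mehler's formula and Step 3,
$$\sum_{l\ge1}2^{-l}\|\Pi_le^{itS_1}\|_2^2=\mathbf Ee^{it(S_1-S_2)}-|\mathbf Ee^{itS_1}|^2\to0 .$$
So every fixed non-constant chaos component of $e^{itS_1}$ tends to zero. For $P_r$ as in Definition 1, the chain rule for the Malliavin derivative $\nabla$ gives
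$$\sum_ll\,\|\Pi_le^{iP_r}\|_2^2=\mathbf E\|\nabla P_r\|^2\le C .$$
So the chaos expansions of $e^{iP_r}$ have uniformly small tails. The covariance of $e^{itS_1}$ and $e^{iP_r}$ therefore tends to zero. By Step 1 the same holds for $Z_r$. ∎

We now consider a fixed singular function
$$G(w,u)=|u|^{-p}\,\Theta(w,u/|u|),\qquad K_r=\int_{\Delta(r)}G(\eta(x))\,dx,$$
where $p>0$, $\Theta\ge0$ and $0<\mathbf E\,\Theta^2(\xi(0),\zeta(0)/|\zeta(0)|)<\infty$. Its Hermite coefficients exist for $p<k$, but $\|G\|_2<\infty$ only for $p<k/2$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

(i) *If $p<(k+D)/2$, then $\|\mathcal RK_r\|_2=O(r^{d/2})$, and $r^{-d/2}\mathcal RK_r$ converges to a centred, possibly degenerate, normal law.*

*In the remaining statements Assumption 3 also holds.*

(ii) *If $p=(k+D)/2$, then $\|\mathcal RK_r\|_1=O(r^{d/2}\log r)$.*

(iii) *If $p>(k+D)/2$, put*
$$\gamma=\frac{k-D}{p-D}\in(0,2),\qquad b_r=(|\Delta|r^d)^{1/\gamma}.$$
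*Then there is $c_G\in(0,\infty)$ such that*
$$\mathbf P\Big(\int_QG(\eta(x))\,dx>y\Big)\sim c_G\,y^{-\gamma},\qquad y\to\infty .$$
*For $p<k$, $\mathcal RK_r/b_r$ converges to the centred $\gamma$-stable variable $S_\gamma$ with Lévy measure $c_G\gamma y^{-1-\gamma}dy$ on $(0,\infty)$. It is asymptotically independent of polynomials.*

*For $p\ge k$, there are constants $A_r$ such that $(K_r-A_r)/b_r$ converges to a $\gamma$-stable law with this Lévy measure. If $p>k$, one can take $A_r=0$.*

*Proof.* The restriction of $G$ to $|u|>1$ is square integrable. Its restriction to $2^{-i-1}<|u|\le2^{-i}$ has squared norm at most $C2^{-i(k-2p)}$. By Lemma 1, this shell contributes to $\mathcal RK_r$ a term whose $L_2$ norm is at most
$$Cr^{d/2}\,2^{-i((k+D)/2-p)}(i+1)^{1/2}.\tag{14}$$
The last factor can be omitted under Assumption 3. If $p<k$, the mean and the Hermite coefficients of $G\chi(|u|\le t)$ are $O(t^{k-p})$. Hence
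$$\Big\|\mathcal R\int_{\Delta(r)}G(\eta(x))\chi(|\zeta(x)|\le t)\,dx\Big\|_1\le Cr^dt^{k-p}.\tag{15}$$
In case (i) the bounds (14) are summable, and the Breuer–Major theorem applies to every finite union of shells. This proves (i). For (ii), use (15) with $t\asymp r^{-d/(k-D)}$ and (14) for the remaining $O(\log r)$ shells.

In case (iii) the functions $G_t=G\chi(|u|>t)$ belong to $\mathcal G$. Write $\nu_t=\nu_{G_t}$ and $\bar\nu_t(y)=\nu_t(y,\infty)$. At its continuity points,
$$\bar\nu_t(y)=\lim_{\varepsilon\to0}\mu^{-1}\mathbf P(Y_\varepsilon(Q;G_t)>y).$$
Lemma 2 gives $0\le\bar\nu_{t'}-\bar\nu_t\le Ct^{k-D}$ for $t'<t$. So, as $t\downarrow0$, $\bar\nu_t$ increases to a finite function $\bar\nu$. It is non-zero by Lemma 3.

By homogeneity, $Y_\varepsilon(Q;G_{st})=s^{D-p}Y_{s\varepsilon}(Q;G_t)$. This implies $\bar\nu(y)=s^{k-D}\bar\nu(s^{p-D}y)$ for all $s>0$, that is, $\bar\nu(y)=c_Gy^{-\gamma}$. The variables $Y_\varepsilon(Q;G_t)$ and $Y_\varepsilon(Q;G)=\varepsilon^{p-D}\int_QG(\eta(x))dx$ differ with probability at most $Ct^{k-D}\mu$. The tail asymptotics follows.

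Choose $\varepsilon$ so that $\lambda_r=1$. Then $b_r=\varepsilon^{D-p}=|\Delta|r^d\varepsilon^{k-p}$ and $K_r/b_r=Y_\varepsilon(\Delta(r);G)$. By Theorem 1, $\mathcal RY_\varepsilon(\Delta(r);G_t)$ converges to the law with characteristic exponent
$$\Psi_t(s)=\int(e^{isy}-1-isy)\,\nu_t(dy)=is\int_0^\infty(e^{isy}-1)\,\bar\nu_t(y)\,dy .$$

Let $p<k$, so that $1<\gamma<2$. By dominated convergence, $\Psi_t$ tends to the exponent of $S_\gamma$ as $t\downarrow0$. By (15), replacing $G$ by $G_t$ changes $\mathcal RK_r/b_r$ by at most $Ct^{k-p}$ in $L_1$. Convergence and asymptotic independence follow.

Let $p\ge k$. By Lemma 2, $K_r/b_r=Y_\varepsilon(\Delta(r);G_t)$ outside an event of probability $Ct^{k-D}$. For fixed $t$, the Hermite coefficients of $G\chi(|u|>t\varepsilon)$ are $O(\varepsilon^{k-p}\log r)$. By (1), $\|\int_{\Delta(r)}e_v(\eta(x))dx\|_2=O(r^{d-\alpha_0/2})$ for $v\ne0$. So the Hermite terms of orders $1,\dots,q-1$ are $o(b_r)$.

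Put $A_r=b_r\mathbf EY_\varepsilon(\Delta(r);G_1)$. Then
$$\mathbf EY_\varepsilon(\Delta(r);G_t)-\frac{A_r}{b_r}=\int_0^\infty\frac{\mathbf P(Y_\varepsilon(Q;G_t)>y)-\mathbf P(Y_\varepsilon(Q;G_1)>y)}{\mu}\,dy\to\int_0^\infty(\bar\nu_t-\bar\nu_1)\,dy,$$
because Lemma 2 and (5) bound the integrand by $C_t\min(1,y^{-2})$. Thus $Y_\varepsilon(\Delta(r);G_t)-A_r/b_r$ has the limiting exponent
$$\int\big(e^{isy}-1-is\min(y,1)\big)\nu_t(dy)+is\Big(\int_0^1(\bar\nu_t-\bar\nu_1)\,dy-\int_1^\infty\bar\nu_1\,dy\Big).$$
As $t\downarrow0$, the first term tends to a stable exponent, since $\bar\nu_t(y)\uparrow c_Gy^{-\gamma}$. The second converges, since $0\le\bar\nu_t-\bar\nu_1\le C$. Finally, if $p>k$, then $A_r/b_r=\varepsilon^{p-k}\mathbf E\,G(\eta(0))\chi(|\zeta(0)|>\varepsilon)$ has a finite limit. ∎

## 5 Examples and applications

Let $n\ge1$. The Fisher–Snedecor field and its first Minkowski functional above a level $a=a_r$ are
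$$F_{n,k}(x)=\frac{|\xi(x)|^2/n}{|\zeta(x)|^2/k},\qquad M_r=\big|\{x\in\Delta(r):F_{n,k}(x)>a_r\}\big| .$$
The marginal density $f$ satisfies $af(a)\sim ca^{-k/2}$ as $a\to\infty$. The classical reduction principle replaces $M_r-\mathbf EM_r$ by a multiple of
$$K_{r,2}=\int_{\Delta(r)}\Big(\frac1n\sum_{j\le n}H_2(\eta_j(x))-\frac1k\sum_{j>n}H_2(\eta_j(x))\Big)dx,\qquad s_r^2=\mathbf{Var}\,K_{r,2}.$$

A function of $F_{n,k}$ is even in each coordinate, so only multi-indices with even entries occur. Its second-order coefficients are found by differentiating its mean with respect to the scales of $\xi$ and $\zeta$. The second-order term of $M_r$ is $af(a)K_{r,2}$. For $p<k$, that of $\int_{\Delta(r)}F_{n,k}^{p/2}dx$ is $\frac p2\mathbf EF_{n,k}^{p/2}(0)\,K_{r,2}$.

By (1), $s_r^2\asymp\iint_{\Delta(r)^2}\rho^2(x-y)\,dx\,dy$. For even $v$ with $|v|\ge4$,
$$\mathbf{Var}\int_{\Delta(r)}e_v(\eta(x))\,dx\le C\iint_{\Delta(r)^2}\rho^4(x-y)\,dx\,dy=o(s_r^2)+O(r^d).\tag{16}$$
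This is clear if $\rho\in L_2$. Otherwise it follows from $s_r^2/r^d\to\infty$ and $\rho(x)\to0$.

Put $\varepsilon=\sqrt{k/(na_r)}$ and $g(w,u)=\chi(|u|<|w|)\in\mathcal G$, so that $M_r=\varepsilon^DY_\varepsilon(\Delta(r);g)$. The two relevant parameters are
$$\lambda_r=|\Delta|r^d\varepsilon^{k-D}\asymp\frac{r^d}{a_r^{(k-D)/2}},\qquad R_r=\frac{a_r^2f^2(a_r)\,s_r^2}{\sigma_g^2\,\varepsilon^{2D}\lambda_r}\asymp\frac{s_r^2}{r^d\,a_r^{(k-D)/2}} .$$

**Theorem 3.** *Let Assumptions 1–3 hold and $a_r\to\infty$. Put $\widehat M_r=(M_r-\mathbf EM_r)/\sqrt{\mathbf{Var}M_r}$.*

(i) *$\widehat M_r-K_{r,2}/s_r\to0$ in mean square if and only if $R_r\to\infty$.*

(ii) *If $\lambda_r\to\infty$ and $R_r\to R<\infty$, then*
$$\widehat M_r=\sqrt{\frac R{1+R}}\;\frac{K_{r,2}}{s_r}+\frac{Z_r'}{\sqrt{1+R}}+o_{\mathbf P}(1),$$
*where $Z'_r$ converges to $N(0,1)$ and is asymptotically independent of $K_{r,2}/s_r$.*

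(iii) *If $\lambda_r\to\lambda\in(0,\infty)$, then $\varepsilon^{-D}M_r$ converges to the compound Poisson law with the finite Lévy measure $\lambda\nu_g$.*

(iv) *If $\lambda_r\to0$, then $\mathbf P(M_r=0)\to1$.*

Every sequence of levels tending to infinity has a subsequence on which $R_r\to\infty$ or one of (ii)–(iv) applies.

*Proof.* The Hermite coefficients of $\chi(F_{n,k}>a_r)$ are $O(\varepsilon^k)$. By (16) we have the orthogonal decomposition
$$M_r-\mathbf EM_r=a_rf(a_r)K_{r,2}+\varepsilon^D\lambda_r^{1/2}Z_r+\mathcal E_r,\qquad\|\mathcal E_r\|_2\le\varepsilon^k\big(o(s_r)+O(r^{d/2})\big).$$
Here $\|Z_r\|_2\le C$ by (5), and $\varepsilon^kr^{d/2}=o(\varepsilon^D\lambda_r^{1/2})$ because $D<k$. This proves sufficiency in (i). Together with Theorem 1 it proves (ii), with $Z_r'=Z_r/\sigma_g$.

Conditioning on $\xi$ in Lemma 2 gives
$$\mathbf P(Y_\varepsilon(Q;g)>0)\le C\mu\,\mathbf E\sup_Q|\xi|^{k-D}\le C\mu .$$
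This proves (iv). With (5) and Lemma 3, it also shows that $\nu_g$ is finite and $\mu^{-1}\mathbf EY_\varepsilon(Q;g)\to\int y\,\nu_g(dy)$. In case (iii), $R_r\asymp s_r^2r^{-2d}\to0$. So (iii) follows from Theorem 1 by adding the mean.

For necessity in (i), pass to a subsequence on which $R_r\to R<\infty$ and $\lambda_r\to\lambda\in[0,\infty]$. If $\lambda>0$, the squared correlation of $M_r$ and $K_{r,2}$ tends to $R/(1+R)<1$. If $\lambda=0$, then $\widehat M_r$ equals a constant with probability tending to one. But $K_{r,2}/s_r$ cannot concentrate, since it has unit variance and bounded fourth moments. ∎

**Remark 2.** A sufficient condition survives without Assumption 3. Since $\mathcal V(t\varepsilon)\le t^k\mathcal V(\varepsilon)$ for $t\ge1$, Lemma 1 applied to dyadic shells gives $\|\mathcal RM_r\|_2^2\le Cr^d\varepsilon^k\mathcal V(\varepsilon)$. So the reduction in (i) holds whenever $\varepsilon^ks_r^2/(r^d\mathcal V(\varepsilon))\to\infty$. In particular, it holds for all $a_r\to\infty$ if $\sum_Ih_j<d$ and $\rho\notin L_2$.

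Next consider the generalized Cauchy model
$$B_j(x)=(1+|x|^{2h_j})^{-\alpha_j/(2h_j)},\qquad\alpha=\min_j\alpha_j\in(0,d/2).\tag{17}$$
If $\alpha_j=\alpha$, the spectral density of $\eta_j$ is radially decreasing and is equivalent to $c|\omega|^{\alpha-d}$ at the origin (see Lim and Teo 2009). Then $r^{\alpha-d}\int_{\Delta(r)}H_2(\eta_j(x))dx$ converges to a Rosenblatt-type variable $X_{2,j}(\Delta)$ (Leonenko and Olenko 2014; Olenko and Omari 2018, Theorem 1). The other components are negligible by (1). Hence $s_r\asymp r^{d-\alpha}$, and $r^{\alpha-d}K_{r,2}$ converges to
$$X=\frac1n\sum_{j\le n,\ \alpha_j=\alpha}X_{2,j}(\Delta)-\frac1k\sum_{j>n,\ \alpha_j=\alpha}X_{2,j}(\Delta),$$
where the summands are independent.

Under Assumption 3, Theorem 3 now gives two thresholds. The limit changes from Rosenblatt-type to normal at $a_r\asymp r^{2(d-2\alpha)/(k-D)}$. It becomes compound Poisson at $a_r\sim cr^{2d/(k-D)}$.

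**Theorem 4.** *Let (17) and Assumption 3 hold. Put $K_r=\int_{\Delta(r)}F_{n,k}^{p/2}(x)\,dx$ and*
$$p_*=k-\frac{\alpha(k-D)}{d}.$$

(i) *If $0<p<p_*$, then $r^{\alpha-d}(K_r-\mathbf EK_r)$ converges to $\frac p2\mathbf EF_{n,k}^{p/2}(0)\,X$.*

(ii) *If $p=p_*$, it converges to $\frac p2\mathbf EF_{n,k}^{p/2}(0)\,X+|\Delta|^{1/\gamma}S_\gamma$, where $X$ and $S_\gamma$ are independent.*

(iii) *If $p>p_*$, then $(K_r-A_r)/b_r$ converges to a non-degenerate stable law of index $\gamma=(k-D)/(p-D)$. Here $A_r=\mathbf EK_r$ for $p<k$, and $A_r$ is as in Theorem 2 for $p\ge k$.*

*Proof.* The case $p\ge k$ is contained in Theorem 2. For $p<k$, (16) gives
$$K_r-\mathbf EK_r=\tfrac p2\mathbf EF_{n,k}^{p/2}(0)\,K_{r,2}+\mathcal RK_r+o_{\mathbf P}(r^{d-\alpha}).$$
Since $\alpha<d/2$, we have $(k+D)/2<p_*<k$. For $p\le(k+D)/2$, the remainder $\mathcal RK_r$ is negligible by Theorem 2(i) and (ii). For larger $p$, the sign of $d/\gamma-(d-\alpha)$ is that of $p-p_*$, and Theorem 2(iii) applies. ∎

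**Example 1.** Let $d=1$ and $k=3$, and let the components of $\zeta$ have exponents $1/2$, $3/4$ and $1$. Then $h=3/4$, $D=5/3$ and $p_*=3-4\alpha/3$. For $p=5/2$ and $3/8<\alpha<1/2$, the limit is stable with index $8/5$, while the marginal tail index is $6/5$.

The Rosenblatt-type term is carried by the components with the longest memory, which are the dominant components of Olenko and Omari (2018). The spatial scale of the jumps is set by the component with exponent $3/4$. It is neither the roughest nor the smoothest one.

**Example 2.** Let $d=2$ and $k\ge3$, let $\Delta$ be a disc, and let $B_j(x)=J_0(|x|)$ for all $j$. Then $D=2$ and $s_r^2\asymp r^3$, and $K_{r,2}/s_r$ is asymptotically normal (Maini and Nourdin 2024). By Theorem 3, $\widehat M_r$ converges to $N(0,1)$ for all $a_r\to\infty$ with $a_r=o(r^{4/(k-2)})$. The quadratic term ceases to dominate at $a_r\asymp r^{2/(k-2)}$. At $a_r\sim cr^{4/(k-2)}$ the limit is compound Poisson.

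**Remark 3.** Theorems 1 and 2 also apply to the Student field $\sqrt k\,\xi/|\zeta|$ with $n=1$. Take $g=\chi(|u|<w)$ for its excursion sets and $\Theta=k^{p/2}|w|^p$ for its absolute moments.

## 6 Conclusions

For the functionals considered here, the Hermite terms describe only the effect of dependence at large distances. Near-zeros of the denominator add a second term, whose order is determined by the smoothness of the components. Comparing the two terms gives the exact range of the classical reduction principle and the limits beyond it.

Some cases remain open. We have not identified the limit of the remainder at $p=(k+D)/2$. Nor have we extended Theorem 1 and Theorem 2(iii) to the resonant configurations excluded by Assumption 3, where logarithmic factors appear. Sign-changing singularities and cross-correlated components also need further study.

## References

Adler RJ, Taylor JE (2007) *Random Fields and Geometry*. Springer.

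Arcones MA (1994) Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann Probab* 22:2242–2274.

Bardet JM, Surgailis D (2013) Moment bounds and central limit theorems for Gaussian subordinated arrays. *J Multivariate Anal* 114:457–473.

Benjamini I, Kalai G, Schramm O (1999) Noise sensitivity of Boolean functions and applications to percolation. *Publ Math IHÉS* 90:5–43.

Berman SM (1992) *Sojourns and Extremes of Stochastic Processes*. Wadsworth & Brooks/Cole.

Biermé H, Lacaux C, Xiao Y (2009) Hitting probabilities and the Hausdorff dimension of the inverse images of anisotropic Gaussian random fields. *Bull Lond Math Soc* 41:253–273.

Breuer P, Major P (1983) Central limit theorems for non-linear functionals of Gaussian fields. *J Multivariate Anal* 13:425–441.

Cheng D (2027) The extent of high excursion clusters of $\chi^2$, $t$ and $F$ random fields: Kac–Rice laws and second-order approximations. arXiv:2612.45449.

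Cuzick J (1978) Some local properties of Gaussian vector fields. *Ann Probab* 6:984–994.

Davis RA (1983) Stable limits for partial sums of dependent random variables. *Ann Probab* 11:262–269.

Dobrushin RL, Major P (1979) Non-central limit theorems for non-linear functionals of Gaussian fields. *Z Wahrsch Verw Gebiete* 50:27–52.

Geman D, Horowitz J (1980) Occupation densities. *Ann Probab* 8:1–67.

Janson S (1997) *Gaussian Hilbert Spaces*. Cambridge University Press.

Leonenko N, Olenko A (2014) Sojourn measures of Student and Fisher–Snedecor random fields. *Bernoulli* 20:1454–1483.

Leonenko N, Ruiz-Medina MD (2024) High-level moving excursions for spatiotemporal Gaussian random fields with long range dependence. arXiv:2402.09003.

Lim SC, Teo LP (2009) Gaussian fields and Gaussian sheets with generalized Cauchy covariance structure. *Stochastic Process Appl* 119:1325–1356.

Maini L, Nourdin I (2024) Spectral central limit theorem for additive functionals of isotropic and stationary Gaussian fields. *Ann Probab* 52:737–763.

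Nualart D, Tilva A (2020) Continuous Breuer–Major theorem for vector valued fields. *Stoch Anal Appl* 38:668–685.

Olenko A, Omari D (2018) Reduction principle for functionals of vector random fields. arXiv:1803.11271.

Olenko A, Omari D (2020) Reduction principle for functionals of strong-weak dependent vector random fields. arXiv:2005.00188.

Pham VH (2013) On the rate of convergence for central limit theorems of sojourn times of Gaussian fields. arXiv:1303.2495.

Sly A, Heyde C (2008) Nonstandard limit theorem for infinite variance functionals. *Ann Probab* 36:796–805.

Taqqu MS (1977) Law of the iterated logarithm for sums of non-linear functions of Gaussian variables that exhibit a long range dependence. *Z Wahrsch Verw Gebiete* 40:203–238.

Taqqu MS (1979) Convergence of integrated processes of arbitrary Hermite rank. *Z Wahrsch Verw Gebiete* 50:53–83.

Worsley KJ (1994) Local maxima and the expected Euler characteristic of excursion sets of $\chi^2$, $F$ and $t$ fields. *Adv Appl Probab* 26:13–42.

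Xiao Y (1995) Dimension results for Gaussian vector fields and index-$\alpha$ stable fields. *Ann Probab* 23:273–291.
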